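# Euler Equations with No Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract**

What does regret minimisation imply for the data an econometrician sees? I answer this question for Euler equation tests. The setting is a smooth, strongly concave recursive problem with interior and contracting policies, finitely many shock values, and a regular parametric family of Markov models. For almost every true model in the family, the least expected regret at which any learning rule can make an Euler equation $t$-statistic converge to a law $\nu$ is $(C+\Pi J(\nu)+o(1))\log T$. Here $J(\nu)$ is the Fisher information of $\nu$ relative to the standard normal law, and $C,\Pi$ are explicit. Every law with finite $J$ is attained at this cost. A rule with the minimal regret $C\log T$ satisfies the functional central limit theorem of rational expectations, along sample sizes of logarithmic density one. Under an additional boundary condition, one rule attains this minimum and also has logarithmic regret on every sequence of shocks. Its Euler errors obey a logarithmic-average central limit theorem on every sequence on which they are not square summable. The results also hold in Hall's permanent income model with finite-state income.

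## 1 Introduction

Much of empirical macroeconomics rests on one consequence of rational expectations: Euler equation errors are martingale differences, so their normalised sums are asymptotically normal. Hall's [10] test and the estimator of Hansen and Singleton [11] both depend on it. An agent who must learn the law of motion makes predictable errors, typically of order $t^{-1/2}$. Over $T$ periods they add up to order $\sqrt T$, the size of the sampling noise itself. Learning can therefore distort inference in arbitrarily large samples.

Edhan [7] proposed to replace rational expectations by the requirement that the agent have little regret. He obtained a central limit theorem for consumption under an extra hypothesis, "tempered learning", which makes predictable consumption growth $o(t^{-1/2})$ outside a sparse set of dates. He also called for a theory of Euler equation estimation without rational expectations [7, Theorem 4 and Remark 4]. This paper determines what regret itself implies for Euler equation tests, with no hypothesis on how the agent learns.

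There are four main results, proved under the assumptions of Section 2.4.

1. I find the exact regret cost of every limit law of an Euler equation $t$-statistic, at almost every true model. It is a cost of complexity plus a multiple of the law's Fisher information relative to the normal.
2. At almost every true model, minimal regret restores the limit theory of rational expectations. It does so for all instruments at once, along sample sizes of logarithmic density one.
3. Under a boundary condition, minimal regret is compatible with insurance against the failure of all the agent's models. One rule attains the minimum, has logarithmic regret on every sequence, and obeys a pathwise central limit theorem.
4. In the permanent income model these results give the exact cost of departing from the central limit theorem of Hall's random walk.

The first two results cover all learning rules but evaluate them under models in the family. Only the third covers arbitrary misspecification. The observable takes finitely many values, so the hidden-factor models of [7] are not included.

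Several literatures meet here. Bossaerts [1], Chevillon, Massmann and Mavroeidis [4] and Mayer [15] study inference under particular learning algorithms. Cochrane [5] showed that small utility losses can overturn Euler equation tests. Nekipelov, Syrgkanis and Tardos [16] use regret bounds to identify values in repeated auctions.

The closest statistical work concerns prediction without an endogenous state. Logarithmic lower bounds at almost every parameter go back to Rissanen [17]. Skouras and Dawid [19] study efficient point prediction, and Seillier-Moiseiwitsch, Sweeting and Dawid [18] obtain normal limits for tests built from efficient sequential forecasts. The cancellation of recursive estimation error used in Lemma 3 is familiar from [3] and [23]. The functional $J/8$ is a Donsker–Varadhan rate function [6], and it governs large deviations from the almost sure central limit theorem [2, 12, 14]. To my knowledge, the exact trade-off between regret and the limit law is new even in pure prediction problems.

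The third result uses the defensive forecasting method of Vovk, Takemura and Shafer [21]. Foster and Simchowitz [8] obtained polylogarithmic regret on every sequence in linear-quadratic control, with a different benchmark.

## 2 Framework

### 2.1 The Agent and Her Models

At each date $t\ge1$ the agent observes $y_t$ in a finite set $Y$, chooses $x_t\in\Gamma(x_{t-1},y_t)\subseteq X\subseteq\mathbb R^n$, and receives $u(x_{t-1},x_t,y_t)$. Her discount factor is $\beta\in(0,1)$, and $x_0,y_0$ are given. I write $\xi_t=(x_{t-1},y_t)$ for her state.

A model $\theta\in\Theta\subset\mathbb R^k$ is a transition matrix $Q_\theta$ on $Y$, with path law $P_\theta$. Its Bellman equation is $V(x_-,y,\theta)=\max_{x\in\Gamma(x_-,y)}U(x_-,x,y,\theta)$, where
$$U(x_-,x,y,\theta)=u(x_-,x,y)+\beta\sum_{y_+}Q_\theta(y_+|y)V(x,y_+,\theta).\tag{1}$$
The maximiser is $g(x_-,y,\theta)$. The *rational expectations path* is $x_t^*=g(\xi_t^*,\theta)$, with $\xi_t^*=(x_{t-1}^*,y_t)$ and $x_0^*=x_0$.

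A *rule* is any way of choosing a feasible $x_t$ as a function of $y_1,\dots,y_t$ and an independent random seed. These variables generate $\mathcal F_t$. A rule does not depend on the true $\theta$, and it need not act on any of the models.

### 2.2 Regret

Let $x_s^{\theta,t}$, $s\ge t$, be the choices the agent would have made had she adopted model $\theta$ for good at date $t$. Thus $x_{t-1}^{\theta,t}=x_{t-1}$ and $x_s^{\theta,t}=g(x_{s-1}^{\theta,t},y_s,\theta)$. Her *regret* is
$$R_T(\theta)=(1-\beta)\sum_{t\le T}\sum_{s\ge t}\beta^{s-t}\Big[u(x_{s-1}^{\theta,t},x_s^{\theta,t},y_s)-u(x_{s-1},x_s,y_s)\Big].\tag{2}$$
It is defined on every sequence of observables. I write $r_T(\theta)=E_\theta R_T(\theta)$.

As in [7], each counterfactual starts from the agent's actual state. Edhan compares subjective values of one-period changes of belief, whereas (2) compares realised payoffs. Up to a bounded term, $r_T$ is the expected discounted regret of Liu and Su [13].

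### 2.3 The Econometrician

Let $u_1,u_2$ be the gradients of $u$ in its first two arguments. The *Euler error* is
$$\varepsilon_{t+1}=u_2(x_{t-1},x_t,y_t)+\beta u_1(x_t,x_{t+1},y_{t+1}).\tag{3}$$
An *instrument* is a Lipschitz function $z:X\times Y\to\mathbb R^n$. Put
$$z_t=z(\xi_t),\qquad e_{t+1}=z_t\cdot\varepsilon_{t+1},\qquad M_T=\sum_{1\le t<T}e_{t+1}.$$
Let $e^*_t$ be the same error on the rational expectations path, and $\Omega(\theta)$ its stationary variance. The *$t$-statistic* is
$$Z_T=M_T/\sqrt{\Omega(\theta)T}.$$
Under rational expectations $Z_T\Rightarrow\gamma$, the standard normal law. Whenever $r_T(\theta)=o(T)$, the sample variance of $e_t$ converges in probability to $\Omega(\theta)$, by (12) below, and may be used in its place.

### 2.4 Technical Assumptions

"Smooth" means infinitely differentiable on a neighbourhood of the domain.

**Assumption 1.** $\Theta$ is compact and convex with nonempty interior. The map $\theta\mapsto Q_\theta$ is smooth and one-to-one. The matrices have a common support, which is irreducible and aperiodic. The Fisher information per observation, $I(\theta)$, is positive definite.

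**Assumption 2.**

(a) $X$ and the graphs of $\Gamma(\cdot,y)$ are compact and convex. On these graphs $u$ is smooth, and $u(x_-,x,y)+\frac\alpha2|x|^2$ is concave in $(x_-,x)$ for some $\alpha>0$.

(b) The policy $g$ is smooth in $(x_-,\theta)$ and stays a fixed distance from the boundary of $\Gamma(x_-,y)$. The value $V$ is concave in its first argument and satisfies the usual envelope condition [20], so its gradient is $p(x,y,\theta)=u_1(x,g(x,y,\theta),y)$.

(c) $\|\partial g/\partial x_-\|\le\rho<1$.

The last assumption is used only in Theorem 3. It says that the agent never wishes she had pushed past a constraint.

**Assumption 3.** If $h$ is an outward normal to $\Gamma(x_{t-1},y_t)$ at $x_t$, then $h\cdot\varepsilon_{t+1}\le0$ for every $y_{t+1}$ and every feasible $x_{t+1}$.

**Example 1.** Consider investment with adjustment costs: $\Gamma\equiv X=[\underline x,\bar x]$ and $u=\pi(x,y)-\frac\kappa2(x-x_-)^2$. Let $\pi$ be smooth, with $\pi_{xx}\le-\alpha$ and $\pi_x(\underline x,y)>0>\pi_x(\bar x,y)$. Then Assumption 3 holds strictly, choices are interior, and $\rho=\kappa/(\kappa+\alpha)$ works. The system of Euler equations has a dominant diagonal, so $g$ is smooth by the implicit function theorem.

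## 3 Euler Equations with No Regrets

At a state $\xi$ and model $\theta$, define
$$A=-\frac{\partial^2U}{\partial x^2}\Big|_{x=g},\qquad D=\frac{\partial g}{\partial\theta},\qquad G=\frac{\partial g}{\partial x_-}.$$
A subscript $t$ denotes evaluation at $(\xi_t,\theta)$. Put $\zeta_t=z_t-\beta G_tz_{t-1}$, with $z_0=0$. Writing $E^*$ for the stationary expectation on the rational expectations path, let
$$C(\theta)=\tfrac12\operatorname{tr}\big(E^*[D^\top AD]\,I^{-1}\big),\qquad K(\theta)=E^*[\zeta_t^\top A_t\zeta_t],\qquad \Pi(\theta)=\frac{\Omega(\theta)}{8K(\theta)}.\tag{4}$$
If $K=0$, then $|z_t|\le\beta|z_{t-1}|$ in the stationary state, so $z_t=0$. Hence $\Omega>0$ implies $K>0$.

For a probability $\nu$ on $\mathbb R$ with a locally absolutely continuous density $h$ relative to $\gamma$, let
$$J(\nu)=\int(h'/h)^2\,d\nu .$$
Otherwise let $J(\nu)=\infty$. This is the relative Fisher information, and it vanishes only at $\gamma$.

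**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $z$ be an instrument with $\Omega>0$ on $\Theta$.*

*(a) For every rule, the following holds for Lebesgue-almost every $\theta$. First, $\liminf r_T(\theta)/\log T\ge C(\theta)$. Second, if $Z_T$ converges under $P_\theta$ to some law $\nu$, then*
$$\liminf_{T\to\infty}\frac{r_T(\theta)}{\log T}\ \ge\ C(\theta)+\Pi(\theta)J(\nu).\tag{5}$$

*(b) For every $\nu$ with $J(\nu)<\infty$ there is a rule, possibly randomised, such that for almost every $\theta$*
$$Z_T\Rightarrow\nu\qquad\text{and}\qquad \frac{r_T(\theta)}{\log T}\to C(\theta)+\Pi(\theta)J(\nu).$$

The proofs are in Appendix A. The two terms of (5) have different origins.

**Cost of Complexity.** The term $C(\theta)$ is the loss from having to estimate $\theta$. The matrix $I^{-1}$ measures estimation error, $D$ converts it into an error of choice, and $A$ converts that into payoff. An agent who acts on the maximum likelihood model pays this cost and no more.

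**Cost of Distortion.** To leading order, every departure from that agent's choice adds its own loss to the cost of complexity. On the clock $\log t$, the undistorted $t$-statistic behaves like an Ornstein–Uhlenbeck process, and the departures act on it as a drift. The cheapest drift that holds it at the law $\nu$ costs $\Pi J(\nu)$ per unit of logarithmic time.

Laws with finite $J$ are dense, so even logarithmic regret says almost nothing about the limit law. The coefficient of $\log T$ is what matters. If it is at most $C+\Pi\epsilon$, then any limit law satisfies $\sup_B|\nu(B)-\gamma(B)|\le\sqrt\epsilon/2$, by the Gaussian logarithmic Sobolev inequality and Pinsker's inequality.

Call a rule *efficient at $\theta$* if $\limsup r_T(\theta)/\log T\le C(\theta)$. For such a rule, convergence need not be assumed.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every rule, and almost every $\theta$ at which it is efficient, there is a set $\mathcal T\subseteq\mathbb N$ with $\sum_{t\in\mathcal T,\,t\le T}1/t\sim\log T$ and the following property. For every finite list of instruments, as $T\to\infty$ in $\mathcal T$, the vector process*
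$$\big(M_{\lfloor sT\rfloor}/\sqrt T\big)_{0\le s\le1}$$
*converges under $P_\theta$ to a Brownian motion with the rational expectations covariance matrix.*

**Remark 1.** By (12), sample means of Lipschitz functions of the data also have their rational expectations limits. Under the usual identification and rank conditions, the estimator and the overidentification test of [11] therefore keep their usual limit laws along $\mathcal T$. The econometrician needs no knowledge of the learning algorithm.

An agent who fears that all her models are wrong need not give up efficiency. Put $q_t=1+\sum_{1\le s<t}e_{s+1}^2$.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix a finite list of instruments. There is a deterministic rule with the following properties.*

*(a) $\sup_\theta R_T(\theta)\le c\log T$ for all $T\ge2$ and all sequences of observables, where $c$ does not depend on the sequence.*

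*(b) The rule is efficient at every interior $\theta$.*

*(c) For each listed instrument and every sequence on which $q_T\to\infty$,*
$$\frac1{\log q_T}\sum_{t<T}\frac{e_{t+1}^2}{q_t}\,\mathbf 1\{M_t/\sqrt{q_t}\le x\}\ \longrightarrow\ \gamma((-\infty,x])\qquad\text{for all }x\in\mathbb R.\tag{6}$$

Parts (a) and (c) involve no probability. They hold even if the observables react to the agent's past choices, with the counterfactuals in (2) taking the realised observables as given.

## 4 Permanent Income with No Regrets

### 4.1 The Framework

Let $Y\subset\mathbb R$ be a finite set of incomes, and keep Assumption 1. As in [10] and [7], the gross interest rate is $1/\beta$. With $x_t$ denoting debt,
$$c_t=y_t+\beta x_t-x_{t-1},\qquad u=-\tfrac12(c_t-\bar c)^2.$$
Write the choice as $x_t=x_{t-1}+\mu_t-y_t$, so that $\mu_t$ is the agent's implicit forecast of average future income. I require $\mu_t$ to lie in a fixed compact interval containing $Y$ in its interior, which excludes Ponzi schemes. Then
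$$c_t=(1-\beta)(y_t-x_{t-1})+\beta\mu_t,\qquad c_{t+1}-c_t=(1-\beta)y_{t+1}+\beta\mu_{t+1}-\mu_t.\tag{7}$$
Model $\theta$ prescribes $\mu(y,\theta)=(1-\beta)\sum_{j\ge1}\beta^{j-1}E_\theta[y_{t+j}\mid y_t=y]$.

Debt has a unit root, so Assumption 2 fails. Appendix B shows that the results survive.

### 4.2 The Random Walk Hypothesis

The Euler error is $\beta(c_{t+1}-c_t)$. The instrument $z=1/\beta$ therefore gives $M_T=c_T-c_1$, and $\Omega$ is the variance $\sigma^2(\theta)$ of consumption growth under rational expectations. Assume it is positive on $\Theta$.

**Theorem 4.** *The conclusions of Theorems 1–3 hold in this model for instruments that depend only on income. In particular, in the sense of Theorem 1, the least coefficient of $\log T$ in regret compatible with $c_T/(\sigma\sqrt T)\Rightarrow\nu$ is*
$$\frac\beta2E^*\big[\nabla_\theta\mu^\top I^{-1}\nabla_\theta\mu\big]+\frac{\beta\sigma^2}{8(1-\beta)^2}\,J(\nu).\tag{8}$$
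*Moreover, for every rule and almost every $\theta$ with $C(\theta)>0$, the $L^2$ norm of $E_\theta[c_{t+1}-c_t\mid\mathcal F_t]$ is not $o(t^{-1/2})$.*

Thus tempered learning, read in mean square and at all dates, is out of reach whenever there is something payoff-relevant to learn. Efficient learners have the normal limit nonetheless, along $\mathcal T$, with exactly the rational expectations variance.

If income is i.i.d. with an unknown distribution on $Y$, then (8) equals
$$\tfrac\beta2\operatorname{Var}(y)\,\big(1+J(\nu)/4\big).$$
For $\nu=N(0,v)$ one has $J=(v-1)^2/v$. Doubling the variance of the normal limit of consumption therefore costs exactly one eighth more regret.

## A Proofs of the Results in Section 3

### A.1 Preliminaries

Fix an interior $\theta$ and work under $P_\theta$. Constants in $O(\cdot)$ are deterministic, and may depend on $\theta$, the instruments and the test functions. Constants in $O_\omega(\cdot)$ may also depend on the path. Such bounds, and $o(\cdot)$ bounds on random quantities, hold almost surely.

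I use the martingale functional central limit theorem and the following strong law [9]. A square integrable martingale with predictable variation $\langle N\rangle$ satisfies
$$N_T=o(\langle N\rangle_T)+O_\omega(1).\tag{9}$$

Let $\Lambda_t(\vartheta)=\sum_{s\le t}\log Q_\vartheta(y_s|y_{s-1})$, ignoring transitions outside the common support. Let $\hat\theta_t$ maximise it on $\Theta$, and put $v_t=\hat\theta_t-\theta$ and $S_t=\nabla\Lambda_t(\theta)$. Let $\bar P$ be the uniform mixture of the $P_\vartheta$, and $\bar\theta_t$ the posterior mean. A $\bar P$-null event is $P_\theta$-null for almost every $\theta$. So (9) may also be applied to $\bar P$-martingales whose definition does not involve $\theta$, at the cost of a null set of $\theta$.

**Lemma 1.**

*(a) There are variables $f_t\ge0$ with $Ef_t^4=O(t^{-2})$ and $f_t^2=O_\omega(t^{-1}\log\log t)$ such that $v_t$ and $S_t/t$ are $O(f_t)$, and $v_t=I^{-1}S_t/t+O(f_t^2)$. Also $v_{t+1}-v_t=O_\omega(1/t)$.*

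*(b) $\sum_{t\le T}v_tv_t^\top=(I^{-1}+o(1))\log T$.*

*(c) Uniformly over the possible values of $y_{t+1}$, the following are $O_\omega(1/t)$:*
$$\bar\theta_t-\hat\theta_t,\qquad\bar\theta_{t+1}-\bar\theta_t,\qquad\bar P(y_{t+1}|\mathcal F_t)-Q_{\hat\theta_t}(y_{t+1}|y_t).$$

*Proof.* (a) Let $f_t$ be the distance between the empirical and stationary frequencies of transitions. The bounds on $f_t$ are the standard moment bound and law of the iterated logarithm for finite chains. The function $\Lambda_t/t$ is linear in the frequencies. At the stationary frequencies it has the unique maximiser $\theta$, with Hessian $-I$. By the implicit function theorem, $\hat\theta_t$ is a smooth function of the frequencies when $f_t$ is small, and this gives the claims. When $f_t$ is not small, the $O(\cdot)$ bounds hold by boundedness.

(b) This is a standard computation; compare [22]. For a vector $l$ let $\sigma_t=l\cdot S_t$, a martingale with bounded increments $\Delta_t$. Then
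$$\frac{\sigma_{t+1}^2}{t+1}-\frac{\sigma_t^2}t=-\frac{\sigma_t^2}{t(t+1)}+\frac{2\sigma_t\Delta_{t+1}}{t+1}+\frac{\Delta_{t+1}^2}{t+1}.$$
Sum over $t<T$. The left side is $O_\omega(\log\log T)$. The middle term on the right is $o(\sum\sigma_t^2/t^2)+O_\omega(1)$ by (9). The last is $(l^\top Il+o(1))\log T$ by the ergodic theorem. Hence $\sum S_tS_t^\top/t^2=(I+o(1))\log T$. Now use (a) and $\sum f_t^3<\infty$.

(c) For large $t$, the difference $\Lambda_t(\hat\theta_t)-\Lambda_t(\hat\theta_t+w)$ lies between two positive multiples of $t|w|^2$ throughout $\Theta$. So the posterior moments of $|w|^j$ are $O_\omega(t^{-j/2})$. On a fixed small ball, the log likelihoods at $w$ and $-w$ differ by $O(t|w|^3)$, and the posterior mass outside the ball is exponentially small. Pairing $w$ with $-w$ shows that the posterior mean of $w$ is $O_\omega(t\cdot t^{-2})$. This gives the first bound, and Taylor's formula gives the third. The second follows from Bayes' formula,
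$$\bar\theta_{t+1}-\bar\theta_t=\frac{\operatorname{Cov}_t(\vartheta,Q_\vartheta(y_{t+1}|y_t))}{\bar P(y_{t+1}|\mathcal F_t)},$$
where the covariance is under the date $t$ posterior and the denominator is bounded away from zero. ∎

Call adapted weights $w_t$ *admissible* if $\sum w_t^2$ and $\sum|w_{t+1}-w_t|$ are almost surely finite.

**Lemma 2.** *The chain $\eta_t=(\xi_{t-1}^*,\xi_t^*)$ has a unique stationary law, which is continuous in $\theta\in\Theta$. For Lipschitz $F$ and admissible weights, $\sum_tw_t(F(\eta_t)-E^*F)$ converges almost surely.*

*Proof.* Couple two copies of the chain. Their observables meet at a time with a geometric tail, and afterwards their choices approach each other at rate $\rho$. So $E[F(\eta_{t+j})|\eta_t]$ converges to a constant geometrically fast, uniformly in the state and in $\theta$. This proves the first claim. Summing over $j$ gives a bounded $\chi$ with
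$$F(\eta_t)-E^*F=\big[\chi(\eta_t)-\chi(\eta_{t+1})\big]+\big[\chi(\eta_{t+1})-E(\chi(\eta_{t+1})|\mathcal F_t)\big].$$
Use summation by parts on the first bracket and martingale convergence on the second. ∎

**Losses.** Define
$$\delta_t=x_t-g(\xi_t,\theta),\qquad a_t=x_t-g(\xi_t,\hat\theta_t),\qquad \ell_t=V(\xi_t,\theta)-U(x_{t-1},x_t,y_t,\theta),$$
and put $L_T=\sum_{t\le T}\ell_t$ and $H_T=\sum_{t\le T}|a_t|^2$. Note that $a_t$ does not involve $\theta$.

Iterating (1) shows that the expected payoff of any feasible continuation falls short of $V$ by the expected discounted sum of its losses $\ell_s$. The losses are bounded, so
$$r_T(\theta)=(1-\beta)\sum_{t\le T}\sum_{s\ge t}\beta^{s-t}E\ell_s=EL_T+O(1).\tag{10}$$
Taylor's formula and strong concavity give
$$\delta_t=a_t+D_tv_t+O(|v_t|^2),\qquad \ell_t=\tfrac12\delta_t^\top A_t\delta_t+O(|\delta_t|^3),\qquad \ell_t\ge\tfrac\alpha2|\delta_t|^2.\tag{11}$$
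Hence $\ell_t=O(|a_t|^2+|v_t|^2)$ and $|a_t|^2\le4\ell_t/\alpha+O(|v_t|^2)$. By Lemma 1(b), $L_T+\log T$ and $H_T+\log T$ have the same order. I call a quantity *negligible* if it is $o(H_T+\log T)$. Examples are $\sqrt{L_T}$, $\sqrt{H_T}$ and $\sum_{t\le T} t^{-1/4}|a_t|^2$.

**States.** Let $d_t=\sum_{j=0}^2|x_{t-j}-x_{t-j}^*|$, omitting negative dates. Since $|x_t-x_t^*|\le\rho|x_{t-1}-x_{t-1}^*|+|\delta_t|$,
$$\sum_{t\le T}d_t^2=O(L_T),\qquad e_t=e_t^*+O(d_t).\tag{12}$$
Let $F_t$ be $e_t^2$, or $\zeta_t^\top A_t\zeta_t$, or an entry of $D_t^\top A_tD_t$. It differs by $O(d_t)$ from a Lipschitz function $F(\eta_t)$. Lemma 2 and Cauchy–Schwarz give, for admissible weights,
$$\sum_{t\le T}w_t(F_t-E^*F)=O_\omega(1+\sqrt{L_T}).\tag{13}$$

**Euler errors.** Define the bounded variable
$$m_{t+1}=\beta z_t\cdot\Big[p(x_t,y_{t+1},\hat\theta_t)-\sum_yQ_{\hat\theta_t}(y|y_t)p(x_t,y,\hat\theta_t)\Big],$$
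which does not involve $\theta$. By (1) and (3),
$$e_{t+1}=m_{t+1}+z_t\cdot\partial_xU(x_{t-1},x_t,y_t,\hat\theta_t)+\beta z_t\cdot\big[u_1(x_t,x_{t+1},y_{t+1})-p(x_t,y_{t+1},\hat\theta_t)\big].$$
Expand the second term around $g(\xi_t,\hat\theta_t)$, where it vanishes. In the third, replace $\hat\theta_t$ by $\hat\theta_{t+1}$ at cost $O_\omega(1/t)$ and expand around $g(\xi_{t+1},\hat\theta_{t+1})$. Differentiating the first-order condition gives $\partial u_2/\partial x_-=AG$. With $b_t=|a_t|^2+|v_t|^2+1/t$, the result is
$$e_{t+1}=m_{t+1}-z_t^\top A_ta_t+\beta(G_{t+1}z_t)^\top A_{t+1}a_{t+1}+O_\omega(b_t+b_{t+1}).\tag{14}$$
Summing, with $N_T=\sum_{1\le t<T}m_{t+1}$,
$$M_T=N_T-\sum_{t\le T}\zeta_t^\top A_ta_t+O_\omega(H_T+\log T).\tag{15}$$

### A.2 Proof of Theorem 1(a)

The proof has two steps. The first shows that avoidable and unavoidable losses add. The second bounds the avoidable loss in terms of the path of the $t$-statistic. Let $\tilde a_t=a_t\mathbf 1\{|a_t|\le t^{-1/4}\}$.

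**Proposition 1.** *For almost every $\theta$, almost surely,*
$$L_T\ge C\log T+\frac12\sum_{t\le T}\tilde a_t^\top A_t\tilde a_t+\frac\alpha{16}\sum_{t\le T}|a_t-\tilde a_t|^2+o(H_T+\log T).$$
*If $a_t=O(t^{-1/2})$, this holds with equality.*

*Proof.* Eventually $|v_t|\le t^{-2/5}$. At late dates with $|a_t|\le t^{-1/4}$, (11) gives
$$\ell_t=\tfrac12(a_t+D_tv_t)^\top A_t(a_t+D_tv_t)+O\big(t^{-1/4}(|a_t|^2+|v_t|^2)\big),$$
and the errors have a negligible sum. At the other late dates $|\delta_t|\ge|a_t|/2$, so
$$\ell_t\ge\tfrac\alpha8|a_t|^2\ge\tfrac\alpha{16}|a_t|^2+\tfrac12v_t^\top D_t^\top A_tD_tv_t .$$
By Lemma 1(a), the entries of $v_tv_t^\top$ are admissible weights. So (13) and Lemma 1(b) show that $\frac12\sum v_t^\top D_t^\top A_tD_tv_t-C\log T$ is negligible.

It remains to show that the cross term $\sum\tilde a_t^\top A_tD_tv_t$ is negligible. Let $\iota_t=(D^\top A)(\xi_t,\hat\theta_t)\tilde a_t$ and $\bar\iota_t=\iota_1+\dots+\iota_t$. Neither involves $\theta$. By Lemma 1(c), up to an error $O_\omega(\sum|a_t|(|v_t|^2+1/t))=O_\omega(\sqrt{H_T})$, the cross term is
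$$\sum_{t\le T}\iota_t\cdot(\bar\theta_t-\theta)=\bar\iota_T\cdot(\bar\theta_T-\theta)-\sum_{t<T}\bar\iota_t\cdot(\bar\theta_{t+1}-\bar\theta_t).$$
Since $|\bar\iota_T|=O(\sqrt{TH_T})$, the first term on the right is $O_\omega(\sqrt{H_T\log\log T})$, which is negligible. The last sum is a $\bar P$-martingale. By Lemma 1(c) its predictable variation is $O_\omega(\sum_{t<T}|\bar\iota_t|^2/t^2)$. Hardy's inequality gives
$$\sum_{t\le T}|\bar\iota_t|^2/t^2\le4\sum_{t\le T}|\iota_t|^2=O(H_T).$$
So this sum is negligible by (9). ∎

Put $\tilde Z_t=M_t/\sqrt t$. Unlike $Z_t$, it does not involve $\theta$.

**Proposition 2.** *Let $\varphi\in C_c^\infty(\mathbb R)$ and $F_\varphi(x)=\frac12\big(\Omega\varphi'(x)-x\varphi(x)-K\varphi(x)^2\big)$. For almost every $\theta$, almost surely,*
$$\frac12\sum_{t\le T}\tilde a_t^\top A_t\tilde a_t\ge\sum_{t\le T}\frac{F_\varphi(\tilde Z_t)}t+o(H_T+\log T).$$

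*Proof.* Let $\psi$ be a primitive of $\varphi$; it is bounded. The errors $e_t$ are bounded, so $\tilde Z_t=O(\sqrt t)$ and
$$\tilde Z_{t+1}-\tilde Z_t=\frac{e_{t+1}}{\sqrt t}-\frac{\tilde Z_t}{2t}+O(t^{-3/2})=O(t^{-1/2}).$$
Since $\varphi'$ has compact support, Taylor's formula gives
$$\psi(\tilde Z_{t+1})-\psi(\tilde Z_t)=\frac{\varphi(\tilde Z_t)e_{t+1}}{\sqrt t}+\frac{\varphi'(\tilde Z_t)e_{t+1}^2-\tilde Z_t\varphi(\tilde Z_t)}{2t}+O(t^{-3/2}).$$
Sum over $t<T$. The left side stays bounded. The weights $\varphi'(\tilde Z_t)/t$ have increments $O(t^{-3/2})$ and are admissible, so by (13) I may replace $e_{t+1}^2$ by $\Omega$.

In the first term on the right, substitute (14). The following contributions are negligible.

- The sum $\sum\varphi(\tilde Z_t)m_{t+1}/\sqrt t$. By Lemma 1(c), the $\bar P$-conditional mean of $m_{t+1}$ is $O_\omega(1/t)$. Up to $O_\omega(1)$ the sum is therefore a $\bar P$-martingale with variation $O(\log T)$, and (9) applies.
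- The remainder $\sum(b_t+b_{t+1})/\sqrt t$.
- The effect of giving $a_{t+1}$ the weight $\varphi(\tilde Z_{t+1})/\sqrt{t+1}$. It is $O(\sum|a_t|/t)=O(\sqrt{H_T})$.
- The effect of replacing $a_t$ by $\tilde a_t$, because $|a_t-\tilde a_t|\le t^{1/4}|a_t|^2$.

What is left is
$$\sum_{t\le T}\frac{\Omega\varphi'(\tilde Z_t)-\tilde Z_t\varphi(\tilde Z_t)}{2t}=\sum_{t\le T}\frac{\varphi(\tilde Z_t)}{\sqrt t}\,\zeta_t^\top A_t\tilde a_t+o(H_T+\log T).$$
Each summand on the right is at most $\frac12\tilde a_t^\top A_t\tilde a_t+\varphi(\tilde Z_t)^2\zeta_t^\top A_t\zeta_t/(2t)$. By (13), $\zeta_t^\top A_t\zeta_t$ may be replaced by $K$. ∎

I now combine the two steps. Take a countable set of test functions that contains $0$ and is $C^1$-dense among those supported in each interval $[-j,j]$. Discard the corresponding null sets of $\theta$. Negligible terms are $o(L_T+\log T)$ and $F_\varphi$ is bounded, so
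$$\liminf_T\frac{L_T-\sum_{t\le T}F_\varphi(\tilde Z_t)/t}{\log T}\ge C\quad\text{almost surely.}$$
The ratio is bounded below, so Fatou's lemma applies. By (10), the choice $\varphi=0$ proves the first claim. If $Z_T\Rightarrow\nu$, then
$$\liminf_T \frac{r_T}{\log T}\ge C+\int F_\varphi(\sqrt\Omega\,x)\,\nu(dx).$$
By density this holds for every $\varphi\in C_c^\infty$. Choosing $\varphi(x)=\frac{\sqrt\Omega}{2K}\phi(x/\sqrt\Omega)$ turns the integral into $\Pi\int(2\phi'-2x\phi-\phi^2)\,d\nu$. Inequality (5) now follows from the standard formula
$$J(\nu)=\sup_{\phi\in C_c^\infty}\int(2\phi'-2x\phi-\phi^2)\,d\nu .$$

To verify this formula, suppose first that $J(\nu)<\infty$. Integration by parts turns the integrand into $-2\phi h'/h-\phi^2$, and $C_c^\infty$ is dense in $L^2(\nu)$. Conversely, suppose the supremum is finite. The Riesz theorem gives $b\in L^2(\nu)$ with $\nu'+x\nu=-b\nu$ as distributions. Then $\nu=h\gamma$ with $h$ locally absolutely continuous and $h'=-bh$, so $J(\nu)<\infty$. ∎

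### A.3 Proof of Theorem 2

**Lemma 3.** *If $EL_T=O(\log T)$, then for any finite list of instruments $N_{\lfloor sT\rfloor}/\sqrt T$ converges on $[0,1]$ to a Brownian motion with covariance $\Omega$.*

*Proof.* Let $B(\xi_t^*)=E[e_{t+1}^*(S_{t+1}-S_t)^\top|\mathcal F_t]$ and $\bar B=E^*B$. The first-order condition shows that $e^*_{t+1}$ is given by the formula for $m_{t+1}$ with $x^*$ and $\theta$ in place of $x$ and $\hat\theta_t$. Expanding $Q_\theta-Q_{\hat\theta_t}$ therefore gives
$$E[m_{t+1}|\mathcal F_t]=-B(\xi_t^*)v_t+O(|v_t|^2+|v_t|d_t).$$
By (12), these remainders have expected absolute sum $O(\log T)$. The martingale differences $m_{t+1}-E[m_{t+1}|\mathcal F_t]-e_{t+1}^*$ are $O(d_t+|v_t|)$. By Doob's inequality their partial sums are uniformly $o_P(\sqrt T)$.

Lemma 2 with weights $v_t/\sqrt t$, and Kronecker's lemma, give $\sum_{t\le T}(B(\xi_t^*)-\bar B)v_t=o(\sqrt T)$. Hence, uniformly in $t\le T$,
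$$N_t=\sum_{r<t}e_{r+1}^*-\bar BI^{-1}\sum_{r<t}\frac{S_r}r+o_P(\sqrt T).$$

The martingales $\sum e^*$ and $S$ have bounded increments, and their averaged conditional covariances converge by Lemma 2. After scaling they converge jointly to a Brownian motion $(W_1,W_2)$, with covariances $\Omega$ and $I$ and cross-covariance $\bar B$. The dates $r\le\epsilon T$ contribute $O(\sqrt{\epsilon T})$ in $L^1$ to $\sum|S_r|/r$. So the scaled process $N$ converges to
$$\big[W_1(s)-\bar BI^{-1}W_2(s)\big]+\bar BI^{-1}\Big[W_2(s)-\int_0^s\frac{W_2(r)}r\,dr\Big].$$
The first bracket is a Brownian motion independent of $W_2$, with covariance $\Omega-\bar BI^{-1}\bar B^\top$. The second equals $\int_0^s(1+\log(r/s))\,dW_2(r)$. It is a Brownian motion with covariance $I$, because $\int_0^1(1+\log x)\,dx=0$ and $\int_0^1(1+\log x)^2dx=1$. The total covariance is $\Omega$. ∎

Now let the rule be efficient at a $\theta$ for which Proposition 1 holds. That proposition gives
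$$\liminf_T\,(L_T-\tfrac\alpha{32}H_T)/\log T\ge C\quad\text{almost surely.}$$
By (11), the ratio is bounded below by $-O(\sum_{t\le T}|v_t|^2)/\log T$, which is bounded in $L^2$. Fatou's lemma and efficiency therefore give $EH_T=o(\log T)$.

Put $\kappa_j=E\sum_{2^j\le t<2^{j+1}}|a_t|^2$. This sequence tends to zero in Cesàro mean. For $2^j\le T<2^{j+1}$, Cauchy–Schwarz gives
$$\frac1{\sqrt T}\,E\sum_{t\le T}|a_t|\le\sum_{i\le j}2^{(i-j)/2}\sqrt{\kappa_i}.$$
The right side also tends to zero in Cesàro mean, hence along a set of $j$ of density one. Let $\mathcal T$ be the union of the corresponding dyadic blocks. It has logarithmic density one and does not depend on the instruments. Along $\mathcal T$, (15) gives $\max_{t\le T}|M_t-N_t|=o_P(\sqrt T)$. Lemma 3 completes the proof. ∎

### A.4 Proof of Theorem 1(b)

Suppose first that $\nu=h\gamma$, where $h$ is smooth, positive and constant outside a compact set. Then $\phi=-h'/h\in C_c^\infty$. Let hats denote evaluation at $\hat\theta_t$, and consider the rule
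$$x_t=g(\xi_t,\hat\theta_t)+a_t,\qquad a_t=\frac{\sqrt{\hat\Omega}}{2\hat K\sqrt t}\;\phi\Big(\frac{M_{t-1}}{\sqrt{\hat\Omega t}}\Big)\,\hat\zeta_t,\tag{16}$$
with $a_t=0$ whenever this choice is infeasible. The functions $\Omega$ and $K$ are continuous and positive on $\Theta$. So $a_t=O(t^{-1/2})$, the choice is feasible at all late dates, and
$$\sqrt t\,a_t=\frac{\sqrt\Omega}{2K}\phi(Z_t)\zeta_t+o(1).$$
By (11) and Lemma 1(a), for a constant $c(\theta)$ not depending on $\phi$,
$$\|L_T\|_{L^2}\le c(\theta)(1+\|\phi\|_\infty^2)\log T\qquad(T\ge2).\tag{17}$$
The next two steps are unaffected by the agent's behaviour at finitely many initial dates.

**Step 1: the limit law.** Apply Lemma 2 with weights $\phi(Z_t)/t$, then Kronecker's lemma, and note that $\sum_{t\le T} d_t/\sqrt t=O_\omega(\log T)$. This gives
$$\sum_{t\le T}\zeta_t^\top A_ta_t=\frac{\sqrt\Omega}2\sum_{t\le T}\frac{\phi(Z_t)}{\sqrt t}+o(\sqrt T).$$
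By (15), Lemma 3 and the boundedness of $\phi$, the processes $(M_{\lfloor sT\rfloor},N_{\lfloor sT\rfloor})/\sqrt{\Omega T}$ are tight. Every limit point $(\mathcal M,W)$ is continuous, $W$ is a standard Brownian motion, and
$$\mathcal M(s)=W(s)-\frac12\int_0^s\phi\big(\mathcal M(r)/\sqrt r\big)\frac{dr}{\sqrt r}.$$
Therefore $\mathcal Z(\tau)=e^{-\tau/2}\mathcal M(e^\tau)$, $\tau\le0$, solves path by path
$$d\mathcal Z=-\tfrac12\big(\mathcal Z+\phi(\mathcal Z)\big)d\tau+d\tilde W,$$
where $d\tilde W=e^{-\tau/2}dW(e^\tau)$ has standard Brownian increments. This diffusion is positive recurrent with invariant law $h\gamma=\nu$, so its law converges to $\nu$ from every starting point.

The variables $\mathcal Z(\tau)$ are tight, since $|\mathcal Z(\tau)|\le e^{-\tau/2}|W(e^\tau)|+\|\phi\|_\infty$. The drift is Lipschitz, so solutions with the same noise cannot cross. On the event $|\mathcal Z(-\tau_0)|\le R$, the value $\mathcal Z(0)$ lies between those of the solutions started from $\pm R$ at time $-\tau_0$. Letting $\tau_0\to\infty$ and then $R\to\infty$ shows that $\mathcal Z(0)$ has law $\nu$. Thus $Z_T\Rightarrow\nu$.

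**Step 2: the regret.** For almost every $\theta$, the equality case of Proposition 1 and (13) give
$$L_T=C\log T+\Pi\sum_{t\le T}\phi(Z_t)^2/t+o(\log T).$$
By (17) I may take expectations. Step 1 then gives $EL_T/\log T\to C+\Pi\int\phi^2d\nu=C+\Pi J(\nu)$.

**Step 3: general laws.** If $J(\nu)<\infty$, then $\sqrt h$ belongs to the Sobolev space $H^1(\gamma)$ and $J(\nu)=4\int((\sqrt h)')^2d\gamma$. Cut off $\sqrt h$, mollify it, add a small constant, and normalise. This gives laws $\nu_i\Rightarrow\nu$ of the type just treated, with $J(\nu_i)\to J(\nu)$. Let $\phi_i$ be the associated functions and $\Phi_i=1+\max_{j\le i}\|\phi_j\|_\infty^2$. The rule will pass from $\phi_i$ to $\phi_{i+1}$ at a random date, so that it is unlikely to be in transition at any given time.

An *$i$-rule* is a finite mixture of rules that follow (16) with one of $\phi_1,\dots,\phi_i$ at each date, and with $\phi_i$ at all late dates. For a rule $\sigma$ and a law $\nu'$, put
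$$\Delta_T(\sigma,\nu')=\|\mathrm{Law}(Z_T)-\nu'\|_{BL}+\big|EL_T/\log T-C-\Pi J(\nu')\big|,$$
using the bounded-Lipschitz norm. This is convex under mixing of rules. For an $i$-rule, Steps 1 and 2 give $\Delta_T(\sigma,\nu_i)\to0$ for almost every $\theta$. As in (17), $\Delta_T(\sigma,\nu)\le c'(\theta)\Phi_i$ for all $T\ge2$.

Start from the $1$-rule $\sigma_1$. Given $\sigma_i$, take an integer $n_i\ge i\Phi_{i+1}$. Choose dates $t_1<\dots<t_{n_i+1}$ successively, later than all dates chosen before. Let $\sigma_i^j$ follow $\sigma_i$ before $t_j$ and use $\phi_{i+1}$ from $t_j$ on. By Egorov's theorem the dates can be chosen so that, outside a set of $\theta$ of measure $2^{-i}$,
$$\Delta_T(\sigma_i,\nu_i)\le1/i\quad(T\ge t_1),\qquad\Delta_T(\sigma_i^j,\nu_{i+1})\le1/i\quad(T\ge t_{j+1},\ j\le n_i).$$
Let $\sigma_{i+1}$ be the uniform mixture of $\sigma_i^1,\dots,\sigma_i^{n_i}$.

At any $T\ge t_1$, every branch but at most one either still agrees with $\sigma_i$ or has $T\ge t_{j+1}$. Hence, outside the exceptional set,
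$$\sup_{T\ge t_1}\Delta_T(\sigma_{i+1},\nu)\le\frac{1+c'(\theta)}i+o(1)\qquad(i\to\infty),$$
where the last term accounts for replacing $\nu_i$ and $\nu_{i+1}$ by $\nu$. The rules $\sigma_i$ define a limiting rule, which agrees with $\sigma_{i+1}$ until the first date of the next stage. The Borel–Cantelli lemma and (10) complete the proof. ∎

### A.5 Proof of Theorem 3

**The rule.** Let $\bar\varepsilon$ bound $|\varepsilon_t|$. An *account* specifies stakes $h_t\in\mathbb R^n$ with $|h_t|\bar\varepsilon\le\frac12$. The stakes depend on the history through date $t$ and are continuous in $x_t$. The account's wealth is $\mathcal K_t=\prod_{s<t}(1+h_s\cdot\varepsilon_{s+1})$, which is also continuous in $x_t$.

Given a probability $\pi$ on accounts, the agent chooses $x_t$ as a fixed point of
$$x\mapsto\mathrm{Proj}_{\Gamma(x_{t-1},y_t)}\Big(x+\int\mathcal K_t(x)h_t(x)\,d\pi\Big).$$
One exists by Brouwer's theorem. At a fixed point the integral is zero or an outward normal. By Assumption 3, $\int\mathcal K_t\,d\pi$ never increases, so it is at most $1$. Since $\log(1+w)\ge w-w^2$ for $|w|\le\frac12$, every account satisfies
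$$\sum_{t\le T}h_t\cdot\varepsilon_{t+1}\le\log\mathcal K_{T+1}+\sum_{t\le T}(h_t\cdot\varepsilon_{t+1})^2.\tag{18}$$

The measure $\pi$ gives mass $1/3$ to each of three groups.

1. For each $\vartheta\in\Theta$, weighted uniformly, the stakes are $\lambda\bar h_s^\vartheta$, where $\bar h_s^\vartheta=(1-\beta)\sum_{t\le s}\beta^{s-t}(x_s^{\vartheta,t}-x_s)$. The constant $\lambda>0$ is small enough that the stakes are allowed and $\lambda\bar\varepsilon^2\le\alpha/2$.
2. One account is defined in the same way from the paths $\hat x_s^t=g(\hat x_{s-1}^t,y_s,\hat\theta_s)$, with $\hat x_{t-1}^t=x_{t-1}$.
3. Countably many accounts, each of positive mass, have stakes $\pm j^{-1}\psi'(\tau_t)z_t/\sqrt{q_t}$, where $\tau_t=M_t/\sqrt{q_t}$. Here $z$ is a listed instrument and $j$ is any sufficiently large integer. The function $\psi$ is either $\log(1+x^2)$ or a primitive of one of the countably many test functions of Section A.2.

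**Part (a).** Let $\Delta_s$ be the difference between a feasible continuation from $x_{t-1}$ and the actual path. Assumption 2(a) bounds the gain at date $s$ by $u_1\cdot\Delta_{s-1}+u_2\cdot\Delta_s-\frac\alpha2|\Delta_s|^2$. Since $\Delta_{t-1}=0$, the discounted gain is at most
$$\sum_{s\ge t}\beta^{s-t}\big(\varepsilon_{s+1}\cdot\Delta_s-\tfrac\alpha2|\Delta_s|^2\big).\tag{19}$$
Multiply by $1-\beta$ and sum over $t\le T$. The terms with $s>T$ contribute $O(1)$. For each $s\le T$, the weights $(1-\beta)\beta^{s-t}$ sum to at most one. Jensen's inequality and (18) give
$$R_T(\vartheta)\le\sum_{s\le T}\big(\varepsilon_{s+1}\cdot\bar h_s^\vartheta-\tfrac\alpha2|\bar h_s^\vartheta|^2\big)+O(1)\le\lambda^{-1}\log\mathcal K_{T+1}^\vartheta+O(1).\tag{20}$$

Because $\|G\|\le1$, the path $x_s^{\vartheta,t}$ is $O(s-t+1)$-Lipschitz in $\vartheta$. So $\log\mathcal K_{T+1}^\vartheta$ is $O(T)$-Lipschitz. Every ball of radius $1/T$ centred in $\Theta$ carries $\pi$-mass at least a constant times $T^{-k}$. As total wealth is at most $1$, it follows that $\log\mathcal K_{T+1}^\vartheta\le k\log T+O(1)$. All these constants are uniform in $\vartheta$ and in the sequence.

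**Part (b).** The second account has wealth at most $3$. As in (20), regret against the paths $\hat x^t$ is bounded above by a constant. Applying the argument for (10) to these paths,
$$r_T(\theta)\le(1-\beta)\sum_{t\le T}\sum_{s\ge t}\beta^{s-t}E\Big[\tfrac12v_s^\top(D^\top AD)(\hat x_{s-1}^t,y_s,\theta)\,v_s+O(|v_s|^3)\Big]+O(1).$$
In particular $EL_T=O(\log T)$.

Next, $|\hat x_{s-1}^t-x_{s-1}^*|\le d_t+O(\sum_{t\le r<s}|v_r|)$. Replacing $\hat x_{s-1}^t$ by $x_{s-1}^*$ therefore changes the expectation by $O\big(t^{-1}\|d_t\|_{L^2}+(s-t)t^{-3/2}\big)$. By (12) the total change is $O(\sqrt{\log T})$. Thus
$$r_T(\theta)\le\tfrac12E\sum_{s\le T}v_s^\top(D^\top AD)(\xi_s^*,\theta)\,v_s+o(\log T).$$
Divided by $\log T$, the sum is bounded in $L^2$ and tends almost surely to $2C$, by Lemmas 1(b) and 2. This proves efficiency.

**Part (c).** Let $w_t=e_{t+1}/\sqrt{q_t}$. These numbers are bounded, and $|w_t|^3=O\big((q_{t+1}-q_t)q_{t+1}^{-3/2}\big)$ is summable. Since $q_{t+1}/q_t=1+w_t^2$, it follows that $\sum_{t<T}w_t^2=\log q_T+O(1)$.

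Each account in the third group has bounded wealth. Apply (18) with both signs and let $j\to\infty$. This gives
$$\sum_{t<T}\psi'(\tau_t)w_t=o(\log q_T).$$
Now $\tau_{t+1}=(\tau_t+w_t)/\sqrt{1+w_t^2}$, and $\psi^{(i)}(x)=O((1+|x|)^{-i})$ for $i=1,2,3$. So, uniformly in $\tau_t$,
$$\psi(\tau_{t+1})-\psi(\tau_t)=\psi'(\tau_t)w_t+\tfrac12\big(\psi''(\tau_t)-\tau_t\psi'(\tau_t)\big)w_t^2+O(|w_t|^3).$$

Consider the measures that put mass $w_t^2/\log q_T$ at $\tau_t$ for $t<T$. Let $\bar\nu$ be a limit point on $\mathbb R\cup\{\infty\}$; it is a probability. For bounded $\psi$, summing the last display gives $\int(\psi''-x\psi')\,d\bar\nu=0$. By density, $\bar\nu'+x\bar\nu=0$ on $\mathbb R$, so there $\bar\nu$ is a multiple of $\gamma$.

For $\psi=\log(1+x^2)\ge0$, summing gives $\int(\psi''-x\psi')\,d\bar\nu\ge0$. This integrand has $\gamma$-mean zero and equals $-2$ at infinity. So $\bar\nu$ has no mass at infinity. Hence $\bar\nu=\gamma$, which is (6). ∎

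## B Proof of Theorem 4

In the permanent income model $\varepsilon_{t+1}=\beta(c_{t+1}-c_t)$. By (7) it is bounded. It is nonpositive when $\mu_t$ is at its upper limit and nonnegative at its lower limit, so Assumption 3 holds.

Debt grows at most linearly. Hence all discounted sums converge, and feasible continuations from $x_{t-1}$ differ by $O(s-t+1)$ at date $s$. This bound suffices for the stakes and tail terms in Section A.5.

**Concavity.** The discounted gain from a deviation $\Delta$ is exactly
$$\sum_{s\ge t}\beta^{s-t}\big(\varepsilon_{s+1}\Delta_s-\tfrac12(\beta\Delta_s-\Delta_{s-1})^2\big).$$
In the norm $\|\Delta\|^2=\sum_{s\ge t}\beta^{s-t}\Delta_s^2$, the lagged sequence has norm $\sqrt\beta\,\|\Delta\|$. The triangle inequality gives (19) with $\alpha=(\sqrt\beta-\beta)^2$.

**Policies.** The policy $g=x_-+\mu(y,\theta)-y$ is uniformly interior and makes $\varepsilon_{t+1}$ a $P_\theta$-martingale difference. Taking expectations in (19) shows that it is optimal. Direct calculation gives
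$$p=(1-\beta)(y-x)+\beta\mu(y,\theta)-\bar c,\qquad A=\beta,\qquad G=1,\qquad D=\nabla_\theta\mu^\top,\qquad \ell_t=\tfrac\beta2\delta_t^2.$$
The variables $a_t$, $\delta_t$ and $m_t$ are bounded. The function $p$ enters the estimates only through its derivatives and its differences across $y$, which are bounded and independent of debt. So (10), (11), (14) and (15) hold as before.

**Averaging.** When $z$ depends only on income, none of $A$, $D$, $\zeta$, $m$, $e^*$ and $B$ depends on debt. Lemma 2 is therefore needed only for the income chain. By (7),
$$e_{t+1}=e_{t+1}^*+\beta z_t(\beta\delta_{t+1}-\delta_t).\tag{21}$$
So (12) and (13) hold with $d_t=|\delta_{t-1}|+|\delta_t|$, and the change of state in the proof of Theorem 3(b) costs nothing.

These are all the uses of Assumption 2, so the conclusions of Theorems 1–3 follow. For $z=1/\beta$ one has $\zeta_t=(1-\beta)/\beta$ for $t\ge2$ and $K=(1-\beta)^2/\beta$. This gives (8).

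Finally, $\delta_t$ is bounded, so (21) with $z=1/\beta$ can be solved forward:
$$\delta_t=-\sum_{j\ge0}\beta^jE_\theta[c_{t+j+1}-c_{t+j}\mid\mathcal F_t].$$
If predictable consumption growth were $o(t^{-1/2})$ in $L^2$, the same would hold for $\delta_t$. Then (10) would give $r_T(\theta)=o(\log T)$. For almost every $\theta$ with $C(\theta)>0$, this contradicts the first claim of Theorem 1(a). ∎
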